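# On the Recovery of a Best Basis: Error Exponent and Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is observed in white Gaussian noise. Its coefficients in an unknown wavelet packet basis are independent, and identically distributed within each subband. We determine when this basis can be recovered. Let the tree have depth $J$, let its finest subbands hold $n$ coefficients, and let every admissible law of a noisy coefficient lie at squared Hellinger distance at least $\delta$ from all Gaussian laws. As $\delta\to0$ and $n\delta\to\infty$, a likelihood tree search errs with probability at most $2^Je^{-(\kappa-o(1))n\delta}$. Here $\kappa$ is an explicit constant of the finite length filter, equal to $1$ for the Haar filter. For the least favorable laws, no procedure improves on $\kappa$. The laws may be arbitrary if they are known. They may be unknown if they are uniformly sub-Gaussian and $n\delta\gg\log^2n$. Under these conditions, and for $1\ll J\ll n$, worst case recovery has a sharp threshold at $\kappa n\delta=J\log2$. The main tool is an inequality, with a universal constant, for an arbitrary random vector expressed in two arbitrary orthonormal bases.

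## 1 Introduction

The algorithm of Coifman and Wickerhauser [CW1] selects a wavelet packet basis by comparing an additive criterion at each node of a tree with its value on the offspring. With noisy data, any of these comparisons may go wrong. Krim and Pesquet [KP1] proposed treating them as hypothesis tests, and found the limiting normal law of one fixed comparison under noise alone. This leaves open how reliably the right tree can be found when a signal is present, and which criterion finds it.

Much of the related work, such as [DJ1, KT+], concerns the error of the reconstructed signal rather than the basis. Models with independent coefficients in an unknown basis, and tree searches adapted to them, appear in [PK+, Sa1]. To our knowledge, neither the error exponent nor the recovery threshold has been determined for such a model.

White Gaussian coefficients are white in every basis, so a basis must be recognized through departures from normality. The Darmois–Skitovich theorem expresses this qualitatively; see [MK1] for its stability theory. The closest quantitative results we know are the sharp stability theorems for a given Brascamp–Lieb datum of Ammari [Am1] and of Ammari and Figalli [AF1]. See also [EGK] for the entropy power inequality. We shall use a bound which is uniform over all pairs of bases and which adds up over the coordinates, so that it yields exponentially small error probabilities.

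Our main result, Theorem 4.3, gives the minimax error exponent for the whole tree, with its exact constant, in the limit of weak non-Gaussianity. The coefficient laws are either known, or unknown and uniformly sub-Gaussian with $n\delta\gg\log^2 n$. The constant comes from the variance formula of [KP1], which thus turns out to govern the best possible search.

Section 2 fixes the model. Section 3 establishes the inequality for two bases, and Section 4 derives the exponent and the threshold. The hardest step is a one-dimensional inequality, proved in Appendix A.

## 2 Preliminaries and Formulation

### 2.1 Wavelet Packet Decomposition

Fix a real filter $(h_k)$ of even length $L$ with $\sum_lh_lh_{l-2k}=\mathbf 1_{k=0}$ and $\sum_kh_k=\sqrt2$. Put $g_k=(-1)^kh_{1-k}$. The data form a vector $x\in\mathbb R^K$, where $K=2^Jn$ and $n\ge L$. The node $v=(j,m)$, with $0\le j\le J$ and $0\le m<2^j$, carries $n_v=K2^{-j}$ coefficients. They are given by $\mathcal C^k_{0,0}=x_k$ and

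$$\mathcal C^k_{j+1,2m}=\sum_lh_{l-2k}\,\mathcal C^l_{j,m},\qquad \mathcal C^k_{j+1,2m+1}=\sum_lg_{l-2k}\,\mathcal C^l_{j,m},\tag{1}$$

with periodic indices. Thus $\mathcal C^k_{j,m}=\sum_lh_{j,m}^{l-2^jk}x_l$ for an equivalent filter $h_{j,m}$ of length at most $2^jL$.

A *partition* $\mathcal P$ is a finite set of nodes whose intervals $[m2^{-j},(m+1)2^{-j})$ partition $[0,1)$. It defines an orthonormal basis. A *split* $\mathcal Q$ is a partition other than the root alone, and its *depth* $d$ is its largest level. A split can be applied at any node having at least $d$ levels below it. Levels in $\mathcal Q$ are then counted from that node.

The even taps of $h$ sum to $1/\sqrt2$, and so do the odd taps. Hence

$$\beta=\min\Big(\sum_kh_{2k}^2,\ \sum_kh_{2k+1}^2\Big)\ge 1/L .$$

A basis vector of a node has a projection of squared norm at most $1-\beta$ on the space of either child. The orthogonal matrix $U$ of any split therefore satisfies

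$$U_{ji}^2\le1-\beta\quad\text{for all }i,j.\tag{2}$$

### 2.2 Measures of Dependence and of Non-Gaussianity

For two laws, write $A(P,Q)=\int\sqrt{dP\,dQ}$ for the affinity, $H^2=2-2A$ for the squared Hellinger distance, and $D(P\|Q)$ for the relative entropy. The total correlation $\mathrm{TC}(X)$ of a random vector is the relative entropy of its law with respect to the product of its marginals. The *non-Gaussianity* of a law $\mu$ on $\mathbb R$ is

$$\nu(\mu)=\inf\{H^2(\mu,G):G\text{ Gaussian or a point mass}\}.$$

It is invariant under invertible affine maps.

Let $\gamma$ be the standard normal density, $\|\cdot\|$ the norm of $L^2(\gamma)$, and $\mathrm{He}_k$ the orthonormal Hermite polynomials. Write $f_{\ge3}$ for the part of $f$ of Hermite degree at least three. The functions $\sqrt{G/\gamma}$, with $G$ a Gaussian density, form a smooth surface in the unit sphere of $L^2(\gamma)$. Its tangent plane at $1$ is spanned by $\mathrm{He}_1$ and $\mathrm{He}_2$. Consequently

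$$H(p,\gamma)\le\epsilon\quad\Longrightarrow\quad\sqrt{\nu(p)}=\big\|\big(\sqrt{p/\gamma}\big)_{\ge3}\big\|+O(\epsilon^2).\tag{3}$$

### 2.3 Model

We observe $x=s+b$, where $b\sim\mathrm N(0,\sigma^2I)$ is independent of $s$ and $\sigma>0$ is known and fixed. In the basis of an unknown partition $\mathcal P_0$, the coefficients of $s$ are independent, with a common law $\pi_v$ in each node $v\in\mathcal P_0$. The noisy coefficients have density $p_v=\pi_v*\mathrm N(0,\sigma^2)$.

Each node of the tree has a given class $\mathcal F_v$ of admissible densities $p_v$, all satisfying $\nu(p_v)\ge\delta$. We consider two cases.

**(a) Known laws.** Each $\mathcal F_v$ has one element, which is otherwise arbitrary.

**(b) Unknown laws.** For a fixed $\tau>0$, $\mathcal F_v$ consists of all $p_v$ with $\nu(p_v)\ge\delta$ and

$$\int e^{y^2/\tau^2}\,d\pi_v(y)\le2.\tag{4}$$

In the *symmetric problem*, all laws are moreover required to be even.

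A *codebook* $\mathcal D_v$ is a finite set of densities such that each $p\in\mathcal F_v$ satisfies $p\le(1+1/n_v)q$ for some $q\in\mathcal D_v$, and each $q$ serves in this way for some $p$. In case (a), take $\mathcal D_v=\mathcal F_v$. In case (b), Lemma B.2 supplies a codebook with $\log|\mathcal D_v|=O(\log^2n_v)$.

Our estimate $\hat{\mathcal P}$ maximizes $\sum_{v\in\mathcal P}\mathcal I_v$, where

$$\mathcal I_v=\max_{q\in\mathcal D_v}\sum_k\log q(\mathcal C_v^k).\tag{5}$$

This criterion is additive over nodes, so the tree search of [CW1] applies. For any procedure, $\mathcal E$ denotes the probability of not returning $\mathcal P_0$, maximized over $\mathcal P_0$ and over the admissible laws.

## 3 Separation of Two Bases

For a law $\mu$ on $\mathbb R$, let $f_t$ be the density of $\mu*\mathrm N(0,t)$, and let $\rho_t=f_t'/f_t$ be its score. The score grows at most linearly. With $Z$ standard normal, define

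$$\varepsilon(x,t)^2=\min_{a,b}\mathrm E\big\{\big(\sqrt t\,\rho_t(x+\sqrt tZ)-a-bZ\big)^2\big\},$$

$$S(x)=\int_0^\infty\varepsilon(x,t)^2\,\frac{dt}t,\qquad\mathcal S(\mu)=\int S\,d\mu.\tag{6}$$

Lemma A.1 states that $\nu(\mu)\le C\mathcal S(\mu)$ for every $\mu$, with $C$ universal. We combine it with heat flow and a Hermite expansion of the score, two devices familiar from [Ba1, CS1].

**Proposition 3.1** *There is a universal $c>0$ such that, for every random vector $X$ in $\mathbb R^N$ and every orthogonal matrix $U$,*

$$\mathrm{TC}(X)+\mathrm{TC}(UX)\ge c\sum_{i=1}^Nw_i\,\nu(X_i),\qquad w_i=1-\sum_jU_{ji}^4.\tag{7}$$

*Proof.* Let $P,Q$ be laws on $\mathbb R^N$, and let $p_t,q_t$ be their densities after convolution with $\mathrm N(0,tI)$. We first check, without moment assumptions, the inequality (compare [Ve1])

$$D(P\|Q)\ge\frac12\int_0^\infty\!\!\int p_t\,|\nabla\log(p_t/q_t)|^2\,dt.\tag{8}$$

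Assume the left side is finite. The function $\Phi=p_t\log(p_t/q_t)-p_t+q_t$ is nonnegative, has integral at most $D(P\|Q)$, and satisfies

$$(\partial_t-\tfrac12\Delta)\Phi=-\tfrac12p_t|\nabla\log(p_t/q_t)|^2 .$$

Integrate against a smooth cutoff $\chi(\cdot/R)$ over a compact time interval. The term containing the Laplacian of the cutoff is $O(R^{-2})$. Letting $R\to\infty$, and then enlarging the time interval, gives (8).

Now let $Z\sim\mathrm N(0,I)$ be independent of $X$, and put $Y=UX$ and $Z'=UZ$. Denote the smoothed marginal scores of $X$ and $Y$ by $\rho_{i,t}$ and $\tilde\rho_{j,t}$. Apply (8) to both total correlations, and eliminate the joint score by $|a-b|^2+|a-b'|^2\ge\frac12|b-b'|^2$. The left side of (7) is then at least

$$\frac14\sum_i\int_0^\infty\mathrm E\Big\{\Big(\rho_{i,t}(X_i+\sqrt tZ_i)-\sum_jU_{ji}\,\tilde\rho_{j,t}(Y_j+\sqrt tZ_j')\Big)^2\Big\}\,dt.\tag{9}$$

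Condition on $X$ and expand the first term as $\sum_kc_k\mathrm{He}_k(Z_i)$. The second term is a sum of functions of the single independent variables $Z_j'$. Since $\mathrm E\{\mathrm{He}_k(Z_i)\mid Z_j'\}=U_{ji}^k\mathrm{He}_k(Z_j')$, the squared distance from the first term to all such sums is

$$\sum_{k\ge2}c_k^2\Big(1-\sum_jU_{ji}^{2k}\Big)\ge w_i\sum_{k\ge2}c_k^2 .$$

The last sum equals $\varepsilon(X_i,t)^2/t$, computed for the law of $X_i$. Hence (9) is at least $\frac14\sum_iw_i\mathcal S(X_i)$, and Lemma A.1 completes the proof. □

The vector $X$ need not have independent coordinates in either basis. This allows us to apply (7) to a law lying between two hypotheses.

**Corollary 3.2** *Let $P=\bigotimes_iP_i$, and let $Q$ be any law under which $Ux$ has independent coordinates. With a universal $c_0>0$,*

$$A(P,Q)\le\exp\Big(-c_0\sum_iw_i\,\nu(P_i)\Big).\tag{10}$$

*Proof.* Suppose $A>0$, and let $X$ have the law $R=\sqrt{PQ}/A$. Then

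$$-2\log A=D(R\|P)+D(R\|Q)\ge\mathrm{TC}(X)+\mathrm{TC}(UX)+\sum_iD(R_i\|P_i).$$

Now use (7), the inequality $D\ge H^2$, and $\nu(P_i)\le2\nu(R_i)+2H^2(R_i,P_i)$. □

For a split of any depth, (2) gives $w_i\ge\beta$.

## 4 Statistical Properties of the Search

### 4.1 Comparison at One Node

Consider a node with $N$ coefficients $\mathcal C^k$, and a split $\mathcal Q$ of depth $d$ applied to it, with $N\ge2^dL$. For $u=(j,m)\in\mathcal Q$, define an operator on centered functions by

$$T_u\mathrm{He}_k=\Big(\sum_l(h^l_{j,m})^k\Big)\mathrm{He}_k .$$

Suppose the $\mathcal C^k$ are i.i.d. $\mathrm N(0,1)$, and let $f,f_u\in L^2(\gamma)$ be centered. The Hermite expansion gives

$$\mathrm{Var}\Big\{\sum_kf(\mathcal C^k)-\sum_{u\in\mathcal Q}\sum_kf_u(\mathcal C^k_u)\Big\}=N\sum_{u\in\mathcal Q}2^{-j}\big(\|f\|^2+\|f_u\|^2-2\langle T_uf,f_u\rangle\big).\tag{11}$$

For $f_u=f$, this is the variance in Proposition 4.4 of [KP1].

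Let $\mathcal H$ be the closed span of the $\mathrm{He}_k$ with $k\ge3$. In the symmetric problem, retain only even $k$. Set

$$\kappa(\mathcal Q)=\inf_{f\in\mathcal H,\ \|f\|=1}\ \sum_{u\in\mathcal Q}2^{d-j}\big(1-\|T_uf\|\big),\qquad\kappa=\min_{\mathcal Q}\kappa(\mathcal Q).\tag{12}$$

By (2), $2^d(1-\sqrt{1-\beta})\le\kappa(\mathcal Q)\le2^d$. Thus only finitely many splits compete for the minimum, and $0<\kappa\le2$.

In the symmetric problem the infimum is attained at $\mathrm{He}_4$. Up to scaling and terms which do not depend on the basis, this is the $L^4$ criterion. In that case $\kappa(\mathcal Q)\ge2^d\beta$, so

$$\kappa=2\Big(1-\sum_kh_k^4\Big)\quad\text{whenever}\quad1-\sum_kh_k^4\le2\beta .$$

The four-tap Daubechies filter, for example, gives $\kappa=29/32$.

For the Haar filter, $\kappa=1$ with or without symmetry. Indeed $\|T_{(1,0)}f\|^2+\|T_{(1,1)}f\|^2\le1/2$ for unit $f\in\mathcal H$, and both norms equal $1/2$ at $\mathrm{He}_4$. Deeper splits have $\kappa(\mathcal Q)\ge4(1-2^{-1/2})>1$.

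Let $P$ be the law under which the $\mathcal C^k$ are i.i.d. with density $p$. Let $Q$ be the law under which the $\mathcal C_u^k$ are independent with densities $q_u$.

**Proposition 4.1** *If $p$ and all the $q_u$ have non-Gaussianity at least $\delta$ (and are even, in the symmetric problem), then*

$$-\log A(P,Q)\ge\big(2^{-d}\kappa(\mathcal Q)-C\sqrt\delta\big)N\delta,\tag{13}$$

*where $C$ depends only on the filter and on $\mathcal Q$.*

*Proof.* We may assume that $\delta$ is small and that $-\log A\le N\delta$. Corollary 3.2 then gives $\nu(p)=O(\delta)$, so some nondegenerate Gaussian is within Hellinger distance $O(\sqrt\delta)$ of $p$. If $p$ is even, the reflection of this Gaussian is equally close, so we may take it centered. The filters map constant sequences to constant sequences. After an affine change of all the $\mathcal C^k$, we may therefore assume $H^2(p,\gamma)=O(\delta)$.

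In the node $u$, select $\lfloor N2^{-j}/L\rfloor$ coefficients whose basis vectors have disjoint supports. Under $P$ they are i.i.d., with a law $p_u'$ satisfying $H^2(p_u',\gamma)=O(\delta)$. Passing to a marginal increases affinity, so

$$e^{-N\delta}\le A(p_u',q_u)^{\lfloor N2^{-j}/L\rfloor}.$$

It follows that $H^2(q_u,\gamma)=O(\delta)$.

We can thus write $\sqrt{p/\gamma}=(1+f)/\sqrt{1+\|f\|^2}$ with $f$ centered and $\|f\|=O(\sqrt\delta)$. Define $f_u$ from $q_u$ in the same way. Under the standard Gaussian law, let $(\phi_a)$ be the $2N$ variables $f(\mathcal C^k)$ and $f_u(\mathcal C_u^k)$. Then

$$A(P,Q)=\mathrm E\Big\{\prod_a(1+\phi_a)\Big\}\prod_a(1+\mathrm E\phi_a^2)^{-1/2}.$$

Join two variables when the supports of their basis vectors meet. This is a dependency graph of bounded degree. The variables belonging to one basis are independent. Applying the Cauchy–Schwarz inequality between the two bases, we get $|\mathrm E\prod_{a\in B}\phi_a|\le\prod_{a\in B}(\mathrm E\phi_a^2)^{1/2}$ for every set $B$. By Lemma B.1, $-\log A$ is half of the variance (11), up to $O(N\delta^{3/2})$.

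Different Hermite degrees contribute orthogonally to this variance, so we may discard degrees one and two. By (3), the norms $r=\|f_{\ge3}\|$ and $r_u=\|(f_u)_{\ge3}\|$ are at least $\sqrt\delta-O(\delta)$. Put $\hat f=f_{\ge3}/r$. Since $r^2+r_u^2\ge2rr_u$, half the variance is at least

$$N\sum_{u\in\mathcal Q}2^{-j}\,rr_u\big(1-\|T_u\hat f\|\big).$$

This proves (13). □

The constant is attained by signals in noise.

**Proposition 4.2** *Let $\mathcal Q$ attain the minimum in (12), and let $N=2^dn$. As $\delta\to0$ and $n\delta\to\infty$, there are signal laws satisfying (4), even in the symmetric problem, whose noisy densities $p,q_u$ have non-Gaussianity at least $\delta$ and satisfy*

$$\int\min(P,Q)\ge e^{-(\kappa+o(1))n\delta}.\tag{14}$$

*Proof.* Rescale so that $\sigma^2+\tau^2/4=1$, and let $W\sim\mathrm N(0,\tau^2/4)$. Take a bounded function $\phi$ orthogonal, under the law of $W$, to the polynomials of degree at most two. In the symmetric problem, take $\phi$ even. Multiplying the density of $W$ by $1+2\epsilon\phi$ gives a law which satisfies (4) for small $\epsilon$. Its noisy density is $\gamma(1+2\epsilon f)$, where $f(y)=\mathrm E\{\phi(W)\mid W+\sigma Z=y\}$.

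The map $\phi\mapsto f$ is a contraction which sends the Hermite polynomials of $W$ to nonzero multiples of the $\mathrm{He}_k$. The bounded functions $f$ so obtained therefore form a dense subspace of $\mathcal H$. Fix $\theta\in(0,1/2)$, and choose unit vectors $f,f_u$ in this subspace with

$$\kappa\le\kappa':=\sum_u2^{d-j}\big(1-\langle T_uf,f_u\rangle\big)\le\kappa+\theta .$$

Put $\epsilon^2=(1+\theta)\delta$, $p=\gamma(1+2\epsilon f)$ and $q_u=\gamma(1+2\epsilon f_u)$. By (3), these densities have non-Gaussianity at least $\delta$ when $\delta$ is small.

For $0\le s\le1$, the function $(1+2\epsilon f)^s$ has Gaussian mean $1-2s(1-s)\epsilon^2+O(\epsilon^3)$ and centered part $2s\epsilon f+O(\epsilon^2)$. With $\Gamma=\kappa'n\epsilon^2\to\infty$, Lemma B.1 yields

$$\log\int P^{1-s}Q^s=-4s(1-s)\Gamma+o(\Gamma).$$

We now tilt, as in [SGB]. Let $R=\sqrt{PQ}/A$ and $\ell=\log(Q/P)$. Markov's inequality with $s=\frac12\pm\theta$ gives $R(|\ell|>8\theta\Gamma)\le2e^{-4\theta^2\Gamma+o(\Gamma)}\to0$. Hence

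$$\int\min(P,Q)=A\,\mathrm E_R\{e^{-|\ell|/2}\}\ge e^{-(1+4\theta+o(1))\Gamma}.$$

Let $\theta$ tend to zero sufficiently slowly. □

### 4.2 Recovery of the Whole Tree

**Theorem 4.3** *Fix the filter, and let $\delta\to0$ and $n\delta\to\infty$. The terms $o(1)$ below are uniform in $J$.*

*(i) In case (a), and also in case (b) if $n\delta/\log^2n\to\infty$, the search based on (5) satisfies*

$$\mathcal E\le2^Je^{-(\kappa-o(1))n\delta}.\tag{15}$$

*(ii) Let $J$ be at least the depth of a split attaining $\kappa$. One can assign to each node a signal law satisfying (4), with $\nu(p_v)\ge\delta$, so that every procedure, even one which knows these laws, satisfies*

$$\mathcal E\ge1-\exp\big(-2^Je^{-(\kappa+o(1))n\delta}\big).\tag{16}$$

*Both statements hold in the general problem and in the symmetric problem, with the respective values of $\kappa$.*

*Proof.* (i) If $p\le(1+1/n_v)q$, then $H^2(p,q)\le1/n_v$. Every codeword therefore has non-Gaussianity at least

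$$\delta'=(\sqrt\delta-n^{-1/2})^2=(1-o(1))\delta .$$

In both cases, $\log|\mathcal D_v|=o(n_v\delta)$ uniformly in $v$.

Suppose $\hat{\mathcal P}\ne\mathcal P_0$. Then some node $v$, at a level $J-i$ with $i\ge1$, belongs to one of the two partitions and is split by the other. By optimality of $\hat{\mathcal P}$, its configuration inside $v$ scores at least as much as the true configuration.

The true configuration has at most $2^i$ subbands. The true density of the coefficients of $v$ is thus at most $e^{2^i}P'$, for a fixed product $P'$ of codewords. Some product $Q'$ of codewords in the wrong configuration must satisfy $Q'\ge P'$ at the observed data. For a given $Q'$, this has probability at most $e^{2^i}A(P',Q')$.

There are at most $2^{2^i}$ configurations inside $v$, and $e^{o(2^in\delta)}$ products of codewords for each. Level $J-i$ therefore contributes at most

$$2^J\,e^{o(2^in\delta)}\max A(P',Q')$$

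to the error probability, uniformly in $i$.

Corollary 3.2 bounds the maximum by $\exp(-c_0\beta2^in\delta')$. Fix $i_0$ with $c_0\beta2^{i_0}\ge4$. The levels with $i\ge i_0$ together contribute $O(2^Je^{-2n\delta})$, and $\kappa\le2$. For $i<i_0$ only finitely many splits occur, each of depth at most $i$. For these, Proposition 4.1 bounds the maximum by $e^{-(\kappa-o(1))n\delta}$. This proves (15).

(ii) Take $\mathcal Q$, $p$ and $q_u$ from Proposition 4.2. Below each node of level $J-d$, assign $q_u$ to the descendant in position $u\in\mathcal Q$. Assign $p$ to all other nodes. Draw $\mathcal P_0$ by keeping each node of level $J-d$, or splitting it according to $\mathcal Q$, independently and with equal probabilities. This produces $2^{J-d}$ independent tests. The largest possible probability of deciding all of them correctly is

$$\Big(1-\frac12\int\min(P,Q)\Big)^{2^{J-d}},$$

and (16) follows from (14). □

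For fixed, sufficiently large $J$, the minimax error is thus $e^{-(\kappa+o(1))n\delta}$. For growing trees, (15) and (16) give the following threshold.

**Corollary 4.4** *Let $J\to\infty$, $J/n\to0$ and $n\delta=aJ\log2$, with $a>0$ fixed.*

- *If $a\kappa>1$, the search based on (5) has $\mathcal E\to0$ in case (a), and also in case (b) provided $J/\log^2n\to\infty$.*
- *If $a\kappa<1$, every procedure has $\mathcal E\to1$ for the laws of Theorem 4.3 (ii).*

For Haar wavelet packets, the threshold is $n\delta=\log(K/n)$.

## 5 Conclusion

For weakly non-Gaussian coefficients, the worst case reliability of a best basis search is determined by the number $\kappa n\delta$. A likelihood criterion in the usual tree search attains this limit, and $\kappa$ is obtained from the variance of additive criteria under noise alone. Proposition 3.1 and Corollary 3.2 require no filter structure, and apply to any library of orthonormal bases. We have not tried to compute their universal constants.

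The threshold is a minimax one, and particular laws may be easier to identify. We have not determined the cost of unknown laws when $n\delta=O(\log^2n)$.

## Appendices

## A A Square Function Bound for Non-Gaussianity

**Lemma A.1** *There is a universal $C$ such that $\nu(\mu)\le C\mathcal S(\mu)$ for every law $\mu$ on $\mathbb R$.*

The quantity $S$ is a square function of affine approximation errors, in the spirit of [Dr1]. We show that near a point where $S$ is small, the density is close to the exponential of a quadratic polynomial. We then link these local polynomials together. Apart from $f_t$, $\varepsilon$, $S$ and $\mathcal S$, the notation introduced here is local to this appendix.

We first reduce to smooth densities. Let $X\sim\mu$, $X'=X+\sqrt sZ'$ and $Y=X'+\sqrt tZ$, with independent noises. The best approximation of $\rho_{s+t}(Y)$ by an affine function of $Y$ can only improve if its coefficients may depend on $(X,X')$ instead of $X$ alone. The optimal coefficients then depend only on $X'$. Hence $\mathcal S(\mu*\mathrm N(0,s))\le\mathcal S(\mu)$.

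Also, $\nu$ is weakly lower semicontinuous. Indeed, Gaussians whose affinity with a tight family is bounded below have bounded parameters, and $H^2$ is jointly weakly lower semicontinuous. We may therefore assume that $\mu$ is a Gaussian convolution. Then $f_t$ is smooth and positive up to $t=0$. Write $f=f_0$.

### A.1 A Differential System

Put $w(z)=\log f_t(y+\sqrt tz)$. Fix a projection $\Pi$ onto the polynomials of degree at most two whose coefficients are integrals against functions in $C_c^\infty(-1,1)$. Write

$$\Pi w=\ell+az+bz^2/2,\qquad \xi(y,t)=(a,b),\qquad\Xi(y,t)=(\ell,a,b),\qquad v=w-\Pi w .$$

Subtracting from $w$ a primitive of the best affine approximation of $w'$, we obtain, for each $B$,

$$\|v'\|\le C\varepsilon(y,t),\qquad\sup_{|z|\le B}|v(z)|\le C_B\,\varepsilon(y,t).\tag{17}$$

Let a dot denote differentiation in $\log t$. The heat equation reads $\dot w=\frac12(w''+w'^2+zw')$. Applying $\Pi$, and integrating the term $v''$ by parts, gives

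$$\dot\ell=\tfrac12(a^2+b),\qquad\dot a=(\tfrac12+b)a,\qquad\dot b=b(1+b),\tag{18}$$

each up to an error of at most $C(1+|\xi|)\varepsilon+C\varepsilon^2$.

For a polynomial $q$ of degree at most two, let $G_t=e^q*\mathrm N(0,t)$, defined while $tq''<1$. Its coefficients $\Xi^G$ solve (18) exactly. They are

$$\xi^G(y,t)=\frac{(\sqrt t\,q'(y),\ tq'')}{1-tq''},\qquad \ell^G=q(y)-\tfrac12\log(1-tq'')+\frac{t\,q'(y)^2}{2(1-tq'')}.\tag{19}$$

The following facts hold at a fixed $y$, when $S(y)$ and the initial discrepancy $\Delta$ are sufficiently small.

**(F1)** On a bounded interval of $\log t$ where $\xi^G$ is bounded, $|\Xi-\Xi^G|\le C(\Delta+\sqrt{S(y)})$. Here $\Delta$ is the value of the left side at any one time in the interval, and $C$ depends on the two bounds.

**(F2)** If $|\xi^G|\le1/20$ for $t\le T$, and $\Delta=|\xi-\xi^G|$ at time $T$, then

$$\sup_{t\le T}|\xi-\xi^G|^2+\int_0^T|\xi-\xi^G|^2\,\frac{dt}t\le C(\Delta^2+S(y)).$$

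**(F3)** If $\xi$ comes within $1/40$ of $(0,-1)$, it stays within $1/20$ of that point at all later times.

Fact (F1) follows from the Gronwall and Cauchy–Schwarz inequalities. For the others, consider the discs of radius $1/10$ about the equilibria $(0,0)$ and $(0,-1)$. There the Jacobian of the $(a,b)$ system is within $1/4$ of $\mathrm{diag}(\frac12,1)$ and of $-\mathrm{diag}(\frac12,1)$, respectively. The distance $d$ to an exact solution thus obeys $d'\le-d/4+C(\varepsilon+\varepsilon^2)$, backward in $\log t$ in the first disc and forward in the second. Integration and Young's convolution inequality give (F2) and (F3).

### A.2 Local Approximation

Fix $R$ with $e^{R/4}\ge2^{10}(1+R)^9$. Then choose $M\ge 2R$ large, then $\alpha$ small, and finally $\eta$ small. Constants $c,C$ may depend on $R,M,\alpha$, but not on $\eta$. The sign $\lesssim$ also allows dependence on $\eta$. Call $x$ *good* if $S(x)\le\eta$, and put $d\lambda=S\,d\mu$.

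For a nonconstant $q$, set $r_q(y)=(q'(y)^2+|q''|)^{-1/2}$. The function $r_q$ is $1$-Lipschitz and $1/r_q$ is $|q''|$-Lipschitz. Therefore

$$|y-x|\le Br_q(x)\quad\Longrightarrow\quad(1+B)^{-1}\le r_q(y)/r_q(x)\le1+B.\tag{20}$$

Let $x$ be good. We have $\xi(x,t)\to(0,0)$ as $t\to0$, and $\xi(x,t)\to(0,-1)$ as $t\to\infty$. Let $T_x^*$ be the first time at which $a^2+|b|=\alpha^2$. Choose $T=T_x\in[T_x^*/2,T_x^*]$ with $\varepsilon(x,T)^2\le2S(x)$. By (F1), $a^2+|b|\in[\alpha^2/3,\alpha^2]$ at time $T$.

Let $q_x$ be the polynomial whose solution $G$ satisfies $\Xi^G(x,T)=\Xi(x,T)$. Define

$$r_x=r_{q_x}(x),\qquad m_x=r_xe^{q_x(x)},\qquad I_x(B)=[x-Br_x,x+Br_x],\qquad\|q\|_x=\sup_{I_x(1)}|q| .$$

By (19), $\alpha r_x/2\le\sqrt T\le2\alpha r_x$. On $I_x(9M)$ and for $t\le T$, we thus have $|\xi^G|\le1/20$ and $0.9\le G_t/G_0\le1.1$. By (17),

$$|\log f_T-\log G_T|\le C\sqrt{S(x)}\quad\text{on }I_x(9M).\tag{21}$$

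In particular $m_x\le C$. Since $\mu([y-\sqrt T,y+\sqrt T])\le C\sqrt Tf_T(y)$, we also have $\mu(I_x(8M))\le Cm_x$. Put $e_t=(\log(f_t/G_t))'$.

**Lemma A.2** *If $x$ and $y$ are good and $y\in I_x(8M)$, then*

$$\int_0^{T_x}\mathrm E\{e_t(y+\sqrt tZ)^2\}\,dt+\|q_y-q_x\|_x^2\le C(S(x)+S(y)).\tag{22}$$

*Consequently $r_y/r_{q_x}(y)$ and $e^{q_y(y)-q_x(y)}$ lie in $[1/2,2]$, and $cm_x\le m_y\le Cm_x$.*

*Proof.* By (21), $|\Xi-\Xi^G|\le C\sqrt{S(x)}$ at $(y,T_x)$. Moreover,

$$\sqrt t\,e_t(y+\sqrt tz)=v'(z)+(a-a^G)+(b-b^G)z .$$

The bound on the integral follows from (17) and (F2).

Put $T_1=4\alpha^2r_{q_x}(y)^2$, which is comparable to $T_x$ by (20). For $t\le T_1$, the exact solution at $y$ has $(a^G)^2+|b^G|=(1+O(\alpha^2))\,t/r_{q_x}(y)^2$. By (F1) and (F2), $|\xi-\xi^G|\le C\sqrt\eta$ at all these times. Hence $T_y^*\in[T_1/8,T_1/2]$, so $T_y$ is comparable to $T_x$.

Applying (F1) once more gives $|\Xi-\Xi^G|^2\le C(S(x)+S(y))$ at $(y,T_y)$. Inverting (19) gives the bound on $q_y-q_x$. The final assertions follow because $\eta$ is small. □

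**Lemma A.3** *If $x$ is good, then*

$$\int_{I_x(2M)}\big(\sqrt f-e^{q_x/2}\big)^2\le C\Theta,\qquad\Theta=m_xS(x)+\eta^{-1}\lambda(I_x(4M)).\tag{23}$$

*Proof.* We omit the index $x$ on intervals. Let $\mathbf P$ and $\mathbf G$ be the measures of a Brownian motion $(Y_t)_{0\le t\le T}$ with initial densities $f$ and $e^{q_x}$, both restricted to $\{Y_T\in I(3M)\}$. Their masses are at most $Cm_x$. We write $\mathbf P[\cdot]$ and $\mathbf G[\cdot]$ for integrals.

On the backward filtration $\mathcal B_t=\sigma(Y_u:t\le u\le T)$, the density of $\mathbf P$ with respect to $\mathbf G$ is $\Lambda_t=f_t(Y_t)/G_t(Y_t)$. Under $\mathbf G$ this is a continuous backward martingale, with quadratic variation $\Lambda_t^2e_t(Y_t)^2dt$.

Running backward from $T$, let $\zeta$ be the first time at which one of the following occurs:

- $Y_t$ reaches the boundary of $I(3M)$;
- $\Lambda_t$ leaves $(1/2,2)$;
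- $\int_t^Te_u(Y_u)^2du$ reaches $1$;
- $t$ reaches $0$.

Put $V=\int_\zeta^Te_u(Y_u)^2du\le1$. By (21), $\Lambda_T$ is close to $1$, so $\Lambda_\zeta\in[1/2,2]$.

We claim that

$$\mathbf P(Y_0\notin I(4M)\mid\mathcal B_\zeta)\le1/2.\tag{24}$$

Let $\gamma_t$ be the $\mathrm N(0,t)$ density, and let $f_t^{\rm far}$ be the contribution to $f_t$ of the mass outside $I(4M)$. For $y\in I(3M)$, (21) gives

$$2e^{-1/2}\int\cosh\Big(\frac{u-y}{\sqrt T}\Big)\gamma_T(y-u)\,d\mu(u)=f_T(y+\sqrt T)+f_T(y-\sqrt T)\le4f_T(y).$$

For $u\notin I(4M)$ we have $|u-y|\ge M\sqrt T/(2\alpha)$, and $\gamma_t(y-u)$ increases in $t\le T$. Hence $f_t^{\rm far}(y)\le f_T^{\rm far}(y)\le f_T(y)/10$. On the other hand, $f_\zeta(Y_\zeta)\ge G_\zeta(Y_\zeta)/2\ge f_T(Y_\zeta)/5$. By optional stopping, the conditional probability in (24) is $f_\zeta^{\rm far}(Y_\zeta)/f_\zeta(Y_\zeta)$. This proves the claim.

It follows that

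$$\mathbf G[V]\le2\mathbf P[V]\le4\mathbf P[V;\,Y_0\in I(4M)]\le C\Theta .$$

In the last step we condition on $Y_0=y$. We use (22) if $y$ is good, and $V\le1\le S(y)/\eta$ otherwise. The martingale isometry and (21) now give

$$\mathbf G[(\Lambda_\zeta-1)^2]\le\mathbf G[(\Lambda_T-1)^2]+4\mathbf G[V]\le C\Theta .$$

The event $F=\{|\Lambda_\zeta-1|\ge1/2\text{ or }V=1\}$ therefore satisfies $\mathbf P(F)\le2\mathbf G(F)\le C\Theta$.

Let $E$ be the event that the whole path stays in the interior of $I(3M)$. On $E\setminus F$ we have $\zeta=0$. Thus

$$\mathbf G[(\sqrt{\Lambda_0}-1)^2;E]\le\mathbf G[(\Lambda_\zeta-1)^2]+\mathbf G(F)+\mathbf P(F)\le C\Theta .$$

A path started in $I(2M)$ belongs to $E$ with probability at least $1/2$, and $\Lambda_0$ depends only on its starting point. This gives (23). □

### A.3 Central Points

For a good $x$, write

$$q_x(x+r_xz)=q_x(x)+a_0z+b_0z^2/2,\qquad a_0^2+|b_0|=1 .$$

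Call $x$ *central* if $b_0\le-1/(2R)$. In that case $q_x$ is concave, and its maximum lies in $I_x(2R)$.

Suppose $x$ is not central. For $z$ of the sign of $a_0$ (either sign if $a_0=0$) with $2\le|z|\le R$, we have $a_0z+b_0z^2/2\ge|z|/2$. So $I_x(R)$ contains an interval $K_x$ of length $r_x$ on which $q_x\ge q_x(x)+R/4$. For a good $y\in K_x$, Lemma A.2 and (20) give

$$m_y\ge\frac{e^{R/4}}{4(1+R)}\,m_x,\qquad I_x(1)\subset I_y\big(2(1+R)^2\big).$$

For $B\ge1$, the supremum of the modulus of a quadratic on $[-B,B]$ is at most $2B^2$ times that on $[-1,1]$. By the choice of $R$,

$$m_y\ge4m_x,\qquad\sqrt{m_x}\,\|q\|_x\le\tfrac12\sqrt{m_y}\,\|q\|_y\quad\text{whenever }\deg q\le2.\tag{25}$$

**Lemma A.4** *Two central points satisfy $|x-y|\le M\max(r_x,r_y)$.*

*Proof.* With $u=t/r_x^2$, formula (19) becomes $\xi^G(x,t)=(a_0\sqrt u,b_0u)/(1-b_0u)$. This is bounded. At $u=M^2$ it is within $1/100$ of $(0,-1)$, if $M$ is large. By (F1) and (F3), $\xi(x,t)$ is within $1/20$ of $(0,-1)$ for all $t\ge M^2r_x^2$. The same holds for $y$.

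Suppose $d=|x-y|>M\max(r_x,r_y)$, and choose $t\in[d^2,2d^2]$ with $\varepsilon(x,t)^2\le2\eta$. By (17),

$$a(y,t)=a(x,t)+b(x,t)\frac{y-x}{\sqrt t}+O(\sqrt\eta).$$

This forces $|a(y,t)|>1/2$, a contradiction. □

### A.4 Proof of Lemma A.1

Let $s>0$ satisfy $s\ge\mathcal S(\mu)=\lambda(\mathbb R)$. We prove $\nu(\mu)\lesssim s$. Since $\nu\le2$, we may assume $s$ is sufficiently small.

Call a good point *very good* if $\lambda(I)\le\eta^2\mu(I)$ for every interval $I$ containing it. On the line, the uncentered maximal operator has weak type $(1,1)$ with constant $2$ for any measure. Together with Markov's inequality, this shows that the remaining points have $\mu$-mass at most $3s/\eta^2$. We can thus choose very good points $x^-$ and $x^+$ with

$$\mu((-\infty,x^-))+\mu((x^+,\infty))\lesssim s.\tag{26}$$

**Two chains.** From each of these points we build a chain of good points $x_0,x_1,\dots$ with $x_{k+1}\in K_{x_k}$. We abbreviate the index $x_k$ to $k$.

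Suppose $x_0,\dots,x_k$ have been constructed. The union of the $I_l(4M)$, $l\le k$, is an interval containing $x_0$. By (25), its $\mu$-mass is at most $Cm_k$. Hence

$$\lambda_k:=\lambda(I_k(4M))\le C\eta^2m_k ,$$

and the error in (23) is at most $C\eta m_k$. For $\eta$ small, this implies

$$\mu(I)\ge cm_k\quad\text{for every interval }I\subset I_k(2M)\text{ of length }r_k.\tag{27}$$

If $x_k$ is central, we stop. Otherwise (27) lets us choose $x_{k+1}\in K_{x_k}$ with $m_kS(x_{k+1})\le C\lambda_k$. This point is good, since $C\eta^2\le\eta$. The masses $m_k$ grow geometrically and are bounded, so the chain ends at a central point.

By (26) and (27), $m_0\lesssim s$. If $I_k(4M)$ meets $I_l(4M)$, then Lemma A.2 applies to $x_k$ and $x_l$ in one order or the other. So $m_k$ and $m_l$ are comparable, and $|k-l|\le C$. These intervals thus have bounded overlap, and

$$\sum_k\big(\lambda_k+m_kS(x_k)\big)\lesssim s.\tag{28}$$

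**A single polynomial.** Let $q$ be the polynomial at the end of the first chain. On both chains put $D_k=\sqrt{m_k}\,\|q_k-q\|_k$. By Lemmas A.4 and A.2 and by (28), the two terminal masses are comparable, and the terminal values of $D_k^2$ are $\lesssim s$. By (22) and (25),

$$D_k\le C\sqrt{m_k\big(S(x_k)+S(x_{k+1})\big)}+\tfrac12D_{k+1}.$$

Taking $\ell^2$ norms and using (28), we obtain

$$\sum_kD_k^2\lesssim s.\tag{29}$$

By Lemma A.4, the intervals $I_k(M)$ of the two chains form one interval. It contains $x^-$ and $x^+$, so (26) shows that the terminal masses are at least $c$.

**Completion.** Retain the indices with $m_k\ge Bs$, where $B$ is a large constant. By (29), we can choose $B$ so that $|q-q_k|\le1$ and $r_q\le2r_{q_k}$ on $I_k(2M)$ for each retained $k$. For small $s$, the retained indices form nonempty terminal segments of both chains. Their intervals $I_k(M)$ form an interval $\Omega$, which contains the maximum of $q$. From (23), (28) and (29),

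$$\int_\Omega\big(\sqrt f-e^{q/2}\big)^2\lesssim s .$$

The discarded masses grow geometrically and are below $Bs$. Together with (26), this gives $\mu(\Omega^c)\lesssim s$.

An endpoint $y$ of $\Omega$ is an endpoint of some retained $I_k(M)$. Applying (27) just outside $\Omega$ shows that $m_k\lesssim s$. The Gaussian tail of $e^q$ beyond $y$ has integral at most

$$2r_q(y)e^{q(y)}\le Cm_k\lesssim s .$$

We conclude that $\int_{\mathbb R}(\sqrt f-e^{q/2})^2\lesssim s$. Normalizing $e^q$ to a probability density at most doubles the $L^2$ distance between the square roots. Hence $\nu(\mu)\lesssim s$. □

## B Two Auxiliary Estimates

The first estimate is a standard cluster expansion, which we prove by the inductive method of [Do1]. A *dependency graph* is one in which two disjoint sets of variables with no edge between them are independent.

**Lemma B.1** *Let $(\phi_a)_{a\in V}$ be centered variables with a dependency graph of degree at most $D$. Suppose their products are integrable and $|\mathrm E\prod_{a\in B}\phi_a|\le\epsilon^{|B|}$ for all $B\subset V$. For $\epsilon\le\epsilon_0(D)$,*

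$$\log\mathrm E\prod_{a\in V}(1+\phi_a)=\sum_{\{a,b\},\,a\ne b}\mathrm E\{\phi_a\phi_b\}+O_D(|V|\epsilon^3).$$

*Proof.* Put $Z(W)=\mathrm E\prod_{a\in W}(1+\phi_a)$. Expand the product, and group the terms according to the connected component $B$ of a given $a\in W$. This gives

$$\frac{Z(W)}{Z(W\setminus a)}=1+\sum_B\mathrm E\Big\{\prod_{b\in B}\phi_b\Big\}\frac{Z(W\setminus\bar B)}{Z(W\setminus a)}.\tag{30}$$

Here $B\subset W$ is connected, contains $a$ and has at least two elements, and $\bar B$ is $B$ together with its neighbors. There are at most $(eD)^k$ such sets of size $k$.

Assume inductively that the ratios on the left of (30) lie in $[1/2,2]$ for smaller sets. The sum is then at most $\sum_{k\ge2}(eD2^{D+1}\epsilon)^k=O(\epsilon^2)$ in modulus. This closes the induction and shows that all these ratios are $1+O(\epsilon^2)$. Substituting back into (30) gives $1+\sum_{b\in W\setminus a}\mathrm E\{\phi_a\phi_b\}+O(\epsilon^3)$. Take logarithms, and remove the variables one at a time. □

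The second is an entropy bound of the kind found in [GV1].

**Lemma B.2** *In case (b), a node with $N$ coefficients has a codebook with $\log|\mathcal D_v|=O(\log^2N)$. In the symmetric problem its elements are even.*

*Proof.* Rescale so that $\sigma=1$. By (4), all admissible densities lie below one envelope $Ce^{-cy^2}$. Choose $r$ of order $\sqrt{\log N}$ so that this envelope has mass at most $1/(2N)$ outside $[-r,r]$.

Each $p$ extends to an entire function with $|p(z)|\le e^{|z|^2/2}$. Its Taylor coefficients therefore satisfy $|a_k|r^k\le2^{-k}e^{2r^2}$. Truncate the series after $O(\log N)$ terms, and round each $a_kr^k$ using $O(\log N)$ digits. This divides $\mathcal F_v$ into $e^{O(\log^2N)}$ groups, within which the densities differ by at most $1/(4Nr)$ on $[-r,r]$. The pointwise supremum of a group has integral between $1$ and $1+1/N$. These suprema, normalized, form the codebook. □
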